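# Periodic block codes with finitely many lattice shapes obey a resolution-stability trade-off in every symmetric network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-cell-like codes have been proposed as a way for continuous attractor networks to hold a position both stably and at high resolution, because periodic receptive fields stretch the environment into a long path in state space. A long path is useful only if the synapses prevent the network from cutting across it. We ask when they can, in networks of $M$ winner-take-all modules of fixed size with symmetric pairwise weights of spectral norm at most 1. We measure resolution by the path length that remains once all routes of energy cost at most $\varepsilon M$ are allowed.

We prove that if the modules' lattices come from a fixed finite set of shapes, with arbitrary spacings and orientations, then for every choice of weights this resolution is bounded independently of $M$. For plane-wave codes with large enough modules, the best resolution is $\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$. Perfectly hexagonal grids obey an upper bound of the same form. If each neuron's total absolute weight is at most 1, shortcuts start from all but a fraction $\varepsilon$ of positions.

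The restriction on shapes is essential. If lattices may be distorted by an arbitrarily small amount, then for a suitable constant module size and constant $\varepsilon$, networks consisting only of grid cells reach resolution $\exp(\Omega(M/\log M))$.

## I. Introduction

A continuous attractor network (CAN) remembers a variable, such as an animal's position, by holding its activity near a continuum of stable states (Zhang 1996). With symmetric weights, this continuum is the floor of a valley in an energy landscape (Hopfield 1982). Noise and synaptic heterogeneity move the state along the valley and so degrade the memory (Burak & Fiete 2012). Dividing the valley into discrete wells stops this motion, but more wells must be shallower wells (Kilpatrick & Ermentrout 2013). Resolution and stability therefore compete.

Cotteret et al. (2025) traced this dilemma to the *path length* of the code, the number of neural switches that occur as the variable sweeps its range. Unimodal place-cell codes have short paths. Periodic codes have arbitrarily long ones, and simulations showed that a Hebbian network can exploit them. The same authors suggested that plane-wave codes might suffer a milder form of the place-cell trade-off, which could explain why the entorhinal cortex uses two-dimensional grids.

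It has remained unclear how far periodicity can take a recurrent network. An ideal observer can extract exponentially many positions from a grid code (Fiete et al. 2008; Sreenivasan & Fiete 2011; Mathis et al. 2012). Attractor networks with very many robust *discrete* states have also been designed, using replicated, constraint or hippocampal neurons (Fiete et al. 2014; Chaudhuri & Fiete 2019; Chandra et al. 2025). Limits that hold for optimised weights are known for random place-field maps (Battista & Monasson 2020). We know of no such limit for periodic codes that holds over all choices of frequencies and weights.

Here we prove one. As a periodic code winds through state space, the weights must maintain an energy wall between its windings. We show that if the modules have fixed size and finitely many lattice shapes, then no symmetric weights can protect more than a bounded length of the path with a wall of extensive height. This confirms a precise form of the suggested plane-wave trade-off, and shows that perfectly hexagonal grids suffer from it too. We then construct networks of slightly distorted grids in which the protected length is almost exponential in the number of neurons.

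## II. Results

### Periodic block codes

We identify the plane with $\mathbb C$, write $k\cdot p$ for the Euclidean inner product, and take the environment to be $\mathcal P=[0,1]^2$. The network has $M$ modules of $L^2$ binary neurons. A *state* $\mathbf z$ has exactly one active neuron in each module.

Module $m$ has a wave vector $k_m\in\mathbb C$, a *shape* $\tau_m$, which is zero or non-real, and two phases

$$\alpha_m(p)=k_m\cdot p+\theta_m,\qquad \beta_m(p)=(\tau_mk_m)\cdot p+\theta'_m .$$

Position $p$ is represented by the state $\mathbf x(p)$ with entries

$$x_{m,i,j}(p)=\mathbb 1\big[\lfloor L\alpha_m(p)\rfloor\equiv i,\ \lfloor L\beta_m(p)\rfloor\equiv j \pmod L\big].\tag{1}$$

The wave vector sets the spacing and orientation of the module's lattice. The shape $\tau=e^{2\pi i/3}$ gives hexagonal grid cells, and nearby shapes give distorted hexagons. The shape $\tau=0$ gives plane waves, in which case only $L$ neurons of the module are used.

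The block code of Cotteret et al. is a plane-wave code. So is the restriction of their multidimensional code to any line parallel to an axis.

### Path length below an energy barrier

The energy is $E(\mathbf z)=-\mathbf z^\top\mathbf W\mathbf z$, where $\mathbf W$ is symmetric and its diagonal may contain biases. We fix the scale by $\|\mathbf W\|\le1$ in spectral norm, so that $|E|\le M$.

An *$\varepsilon$-path* from $p$ to $q$ is a sequence of states $\mathbf z_0=\mathbf x(p),\dots,\mathbf z_T=\mathbf x(q)$ in which each step changes at most one module and

$$E(\mathbf z_t)\le E(\mathbf x(p))+\varepsilon M\quad\text{for all }t.$$

It is an *$\varepsilon$-shortcut* if $T\le M$. The *resolution* $R_\varepsilon$ is the largest $R$ such that every $\varepsilon$-path between positions in $\mathcal P$ satisfies

$$|p-q|\le\frac{1+T/M}{R}.\tag{2}$$

Thus $R_\varepsilon$ is a path length per unit distance, counted in sweeps of $M$ updates, along the shortest route that stays below the barrier. It also bounds drift and diffusion, since a network that stays below the barrier moves by at most about $1/R_\varepsilon$ per sweep.

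A barrier with $\varepsilon$ fixed as $M$ grows is called *extensive*. This is the scale needed to withstand arbitrary heterogeneity of fixed relative size, because a weight perturbation of norm $\varepsilon/2$ can alter energy differences by up to $\varepsilon M$.

### The dilemma returns for finitely many lattice shapes

**Theorem 1.** *Fix $L$, a finite set $\mathcal S$ of shapes, and $0<\varepsilon\le\frac12$. There is $\rho>0$, depending only on these, such that the following hold for every $M$, every code (1) with shapes in $\mathcal S$, and every symmetric $\mathbf W$.*

*(a) If $\|\mathbf W\|\le1$, some $\varepsilon$-shortcut joins two positions of $\mathcal P$ at distance at least $\rho$. Hence $R_\varepsilon\le2/\rho$.*

*(b) If every row of $\mathbf W$ has absolute sum at most 1, then such a shortcut starts from every $p\in\mathcal P$ outside a set of area at most $\varepsilon$.*

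*With $C$ depending only on $L$, part (a) gives*

$$\log R_\varepsilon\le\begin{cases}C\varepsilon^{-4}\log^3(1/\varepsilon)&\text{for plane waves,}\\ C\varepsilon^{-6}\log^3(1/\varepsilon)&\text{for any mixture of plane waves and hexagonal grids.}\end{cases}\tag{3}$$

*In both cases (b) holds with $\log(1/\rho)$ polynomial in $1/\varepsilon$.*

The bound involves neither the number of modules nor their frequencies. However fine the grids, a single sweep can carry the memory across a fixed fraction of the environment.

Part (a) covers dense weights, including Hebbian matrices with symmetric noise. Part (b) addresses rough landscapes, where one might hope to pin the state in deep wells. It shows that the positions protected in this way occupy at most a fraction $\varepsilon$ of the environment.

The reason is arithmetic. On average over position, a pairwise weight can tie two modules together only if they *resonate*, meaning that a harmonic of one nearly equals a harmonic of the other. With finitely many shapes, strongly resonant wave vectors differ by one of finitely many complex factors and a bounded translation. These maps generate an amenable group, which allows the modules to be divided into clusters with little resonance between them. Only boundedly many clusters are large, and some macroscopic displacement leaves all of those almost unchanged. The small clusters can then be displaced one after another at little cost.

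The exponential dependence in (3) cannot be removed.

**Proposition 2.** *For every sufficiently large $L$ there is $c>0$ with the following property. For all sufficiently small $\varepsilon$ there are plane-wave networks with arbitrarily large $M$ and absolute row sums at most 1, in which every $\mathbf x(p)$ minimises $E$ and $R_\varepsilon\ge e^{c/\varepsilon}$.*

The best plane-wave resolution is therefore $\exp(\varepsilon^{-\Theta(1)})$. By comparison, the path-length bound of Cotteret et al. lets a unimodal code fit only $O(1/\varepsilon)$ states at Hamming spacing $\varepsilon M$ along a line.

### Escaping the dilemma with distorted grids

Theorem 1 fails when the finite set of shapes is replaced by an open set, however small.

**Theorem 3.** *For every non-real $\tau_0$ and every $r>0$ there are constants $L,\varepsilon,c>0$ and networks with arbitrarily large $M$ such that:*

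- *every module has shape within $r$ of $\tau_0$;*
- *$\mathbf W$ is symmetric, with absolute row sums at most 1 and boundedly many nonzero entries per row;*
- *every $\mathbf x(p)$ minimises $E$;*
- *$R_\varepsilon\ge\exp(cM/\log M)$.*

A distorted module can share one wave vector with one neighbour while its other wave vector is tied to a different neighbour. A chain of such modules can add phases, and so enforce a relation among several modules that have no pairwise resonance. We arrange these relations into an expander code.

The weights need no fine tuning. After any symmetric perturbation of norm at most $\varepsilon/4$, every $\varepsilon/2$-path is still an $\varepsilon$-path of the original network. We also show in Methods that, under softmax updates at a sufficiently low constant temperature, the network keeps its position to within $\exp(-\Omega(M/\log M))$ for $\exp(\Omega(M/\log M))$ sweeps, with probability at least $1-e^{-M}$.

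## III. Discussion

### Grids versus plane waves

Path length alone does not distinguish grids from plane waves, since either can be made arbitrarily fine. The difference lies in which relations pairwise synapses can enforce. A plane wave has no shape to vary, so every plane-wave code falls under Theorem 1. Two-dimensional grids can escape, but they must use that extra freedom: at fixed module size and extensive barrier, unbounded resolution requires shapes outside every fixed finite set.

Commensurate hexagonal modules, which arise in coupled attractor models (Kang & Balasubramanian 2019), remain subject to the bound. Recorded grids are elliptically distorted, by amounts that differ between modules (Stensola et al. 2012, 2015). Our results show that such diversity can in principle be a computational resource. They do not show that the brain uses it, since our construction requires many modules with specific relations between their lattices.

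### Relation to coding theory

Theorem 1 is in the spirit of the no-go theorem of Bravyi & Terhal (2009), where geometric locality limits the energy barrier of a memory. Here the synapses may connect all pairs of neurons, and an effective locality arises from the tuning curves. Theorem 3 builds on expander codes (Sipser & Spielman 1996), their use in attractor networks (Chaudhuri & Fiete 2019), and the quasi-cyclic expander codes of Panteleev & Kalachev (2022). We use the cyclic symmetry to thread a single continuous manifold through the code.

### Scope and open questions

Theorem 1 concerns energy barriers. It does not by itself bound lifetimes at fixed temperature, where entropy also matters. It does not cover asymmetric weights, higher-order synapses, or modules whose size grows with $M$. Its constants are far too large to constrain the simulations of Cotteret et al.

For plane waves, the true exponent of $1/\varepsilon$ in $\log R_\varepsilon$ lies between 1 and 4, and we have not determined it. We also do not know whether the factor $\log M$ in Theorem 3 is necessary.

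## IV. Methods

We write $e(u)=\exp(2\pi iu)$, and $|u|_{\mathbb T}$ for the distance from $u$ to the nearest integer. The constants $C,c>0$ may change from line to line. In the proof of Theorem 1 they depend only on $L$ and $\mathcal S$, and $\eta>0$ is a small parameter chosen at the end.

### Switching groups in random order

**Lemma 4.** *Let $\|\mathbf W\|\le1$ and let $\mathbf z,\mathbf z'$ be states. Split the modules into groups, in each of which the two states differ in at most $\eta M$ modules. Let $\mathbf W^\circ$ be $\mathbf W$ with its within-group entries set to zero, and put $\mathbf d=\mathbf z'-\mathbf z$ and $I=\mathbf d^\top\mathbf W^\circ\mathbf d$. Then $\mathbf z$ can be turned into $\mathbf z'$, one module at a time and changing each at most once, through states of energy at most*

$$\max\{E(\mathbf z),E(\mathbf z')\}+\tfrac14\max\{I,0\}+C\sqrt\eta\,M .$$

*Proof.* Let $\mathbf d_i$ be the part of $\mathbf d$ in group $i$. Switch the groups at independent uniform times $U_i\in[0,1]$, and put $\xi_i(s)=\mathbb 1[U_i\le s]-s$. Define

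$$A_i=\mathbf d_i^\top\mathbf W(2\mathbf z+\mathbf d_i),\qquad h_{ij}=\mathbf d_i^\top\mathbf W\mathbf d_j,\qquad h_i=\sum_{j\ne i}h_{ij}=\mathbf d_i^\top\mathbf W^\circ\mathbf d .$$

Expanding the quadratic form shows that the energy at time $s$ is

$$(1-s)E(\mathbf z)+sE(\mathbf z')+s(1-s)I-\sum_iA_i\xi_i-2s\sum_ih_i\xi_i-\sum_{i\ne j}h_{ij}\xi_i\xi_j .\tag{4}$$

The $\mathbf d_i$ have disjoint supports and $\|\mathbf d_i\|^2\le2\eta M$. Thus $\sum_i(\mathbf d_i^\top\mathbf v)^2\le2\eta M\|\mathbf v\|^2$ for every $\mathbf v$. Since $\sum_i\|\mathbf d_i\|^2\le2M$ and $\|\mathbf W^\circ\|\le2$, each of $\sum A_i^2$, $\sum h_i^2$ and $\sum h_{ij}^2$ is at most $C\eta M^2$.

On $[0,\frac12]$, the processes $\xi_i(s)/(1-s)$ are independent martingales which end at uniform signs. The three sums in (4), divided by $1-s$ or $(1-s)^2$ as appropriate, are therefore martingales with final second moments at most $C\eta M^2$. By Doob's $L^2$ inequality, their expected absolute suprema are at most $C\sqrt\eta M$. On $[\frac12,1]$ the same argument applies to $\xi_i(s)/s$ in reversed time.

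Hence some choice of distinct switching times keeps all three sums below $C\sqrt\eta M$ in absolute value. Finally, switching the modules of a group one at a time adds at most $2\sqrt M\sqrt{2\eta M}$ to the energy. ∎

### Harmonics of the code

Put $B=\eta^{-2}$. Convolve the uniform density on $\mathcal P$ with a product of two Fejér kernels of bandwidth $B/2$, and let $\langle\cdot\rangle$ denote the average over $p$ with the resulting density. This density is within $C(\log B)/B\le\eta$ of the uniform one in $L^1$, and

$$\langle e(\xi\cdot p)\rangle=0\quad\text{whenever }|\xi|\ge B.\tag{5}$$

Let $\nu\le1$ be the least modulus of a nonzero element of any $\mathbb Z+\tau\mathbb Z$ with $\tau\in\mathcal S$. Call module $m$ *fast* if $\nu|k_m|\ge B$, and *slow* otherwise. By (5), the phases of a fast module are exactly uniform on the torus, or on the circle if $\tau_m=0$. Its activity vector therefore has the orthogonal expansion

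$$\mathbf x_m(p)=\sum_{a\in\mathbb Z+\tau_m\mathbb Z}\mathbf c_{m,a}\,e\big((ak_m)\cdot p\big).$$

The Fourier coefficients of an interval give $\|\mathbf c_{m,i+j\tau_m}\|\le C(1+|i|)^{-1}(1+|j|)^{-1}$, with $j=0$ for plane waves. Consequently, for $n\ge2$,

$$\sum_{|a|>n}\|\mathbf c_{m,a}\|^2\le\frac Cn,\qquad\sum_{|a|\le n}\|\mathbf c_{m,a}\|\le C\log^2n .\tag{6}$$

### Clusters of resonant modules

We attach to each frequency a distribution that is almost invariant under resonance, following the averaging idea of Følner (1955).

Fix $n=\lceil\eta^{-1}\log(1/\eta)\rceil$. Let $\mathcal A$ consist of the nonzero $a\in\bigcup_{\tau\in\mathcal S}(\mathbb Z+\tau\mathbb Z)$ with $|a|\le n$, and put $n_a=\lceil n/|a|\rceil$. Let

$$g=\prod_{a\in\mathcal A}a^{j_a},\qquad j_a\text{ uniform on }\{0,\dots,n_a-1\},$$

and let $G$ be the set of possible values of $g$. Let $\Lambda\subset\mathbb C$ be a finite set, which will be empty for part (a). For $\xi\in\mathbb C$, define $\mu_\xi$ as the law of

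$$g\xi+\sum_{\lambda\in\Lambda}\sum_{g'\in G}u_{\lambda,g'}\,g'\lambda+u .\tag{7}$$

Here $u_{\lambda,g'}$ is uniform on $\{0,\dots,\lceil1/\eta\rceil-1\}$, and $u$ is uniform on $[-H,H]^2$ with $H=B\eta^{-2}\max_{g\in G}|g|$. All these variables are independent.

For $a\in\mathcal A$, $\lambda\in\Lambda$ and $|v|\le B/\eta$, the total variation distances satisfy

$$d_{\rm TV}(\mu_\xi,\mu_{a\xi})\le\frac{|a|}n,\qquad d_{\rm TV}(\mu_\xi,\mu_{\xi+\lambda})\le\eta,\qquad d_{\rm TV}(\mu_\xi,\mu_{\xi+v})\le\eta .\tag{8}$$

Indeed, the three changes amount to shifting $j_a$ by 1, shifting $u_{\lambda,g}$ by 1, and shifting $u$ by $gv$.

Cut the frequency plane into square *boxes* of side $B/\eta$, with a uniformly random offset. Finitely many boxes contain a frequency $ak_m$ with $a\in\mathcal A$. Give each of these a random label with law $\mu_\xi$, where $\xi$ is its centre.

We couple the labels by correlated sampling (Broder 1997; Kleinberg & Tardos 2002). Throw independent uniform points into a bounded region containing the regions under all the density graphs. Each box takes as its label the planar coordinate of the first point under its own graph. Two labels then differ with probability at most twice the total variation distance between their laws.

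Write $y(\xi)$ for the label of the box containing $\xi$. A *cluster* is the set of fast modules with a given value of $y(k_m)$. A harmonic $a\ne0$ of a fast module is *kept* if:

- $a\in\mathcal A$;
- $ak_m$ is at least $B$ from the boundary of its box;
- $y(ak_m)=y(k_m)$.

Otherwise it is *discarded*. By (8), this has probability at most $\min\{1,8\eta+2|a|/n\}$. Summing over dyadic ranges of $|a|$ with (6) gives

$$\mathbb E\sum_{\text{discarded}}\|\mathbf c_{m,a}\|^2\le M\Big(8\eta+\frac{C\log n}n\Big)\le C\eta M .\tag{9}$$

Kept harmonics from different clusters have different labels. They lie in different boxes, so their frequencies are more than $B$ apart.

### A displacement that fixes the large clusters

Fix the boxes and labels. Call a cluster *heavy* if it has more than $\eta M$ modules, so that there are at most $1/\eta$ heavy clusters. Call a module *frozen* if it is slow or belongs to a heavy cluster.

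We find a real number $t$ with $\rho\le t\le\eta^3$ such that, for every frozen module $m$ and every integer $|j|\le1/\eta$,

$$\operatorname{area}\{p\in\mathcal P:\mathbf x_m(p+jt)\ne\mathbf x_m(p)\}\le C\eta^2 .\tag{10}$$

By (7), a module with label $y$ satisfies

$$k_m=\frac yg-\sum_{\lambda,g'}u_{\lambda,g'}\frac{g'\lambda}g+r_m\tag{11}$$

for some $g\in G$, some integers $0\le u_{\lambda,g'}\le1/\eta$, and some remainder with

$$|r_m|\le H':=\frac{2H}{\min_{g\in G}|g|}+\frac B\eta .$$

Dirichlet's pigeonhole principle says that for any $r$ real numbers $\xi_i$, any positive integer $Y$ and any $t_0>0$, some $t\in[t_0Y^{-r},t_0]$ has $|\xi_it|_{\mathbb T}\le1/Y$ for all $i$. Apply it with

$$t_0=\eta^3/H',\qquad Y=\lceil\eta^{-4}(1+|G||\Lambda|)\rceil$$

to the real parts of the numbers $\sigma g'v/g$. Here $\sigma\in\mathcal S\cup\{1\}$, $g,g'\in G$, and $v$ is a heavy label or an element of $\Lambda$.

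By (11), displacement by $jt$ shifts both phases of each heavy module by at most $C\eta^2$ modulo 1. The nonconstant phases of a fast module have bounded density when $p$ is uniform on $\mathcal P$, which gives (10). For a slow module, only $O(B)$ boundary lines of its fields pass near $\mathcal P$, so the area in (10) is at most $CB|jt|\le C\eta^2$.

The resulting lower bound $\rho$ on $t$ depends only on $L$, $\mathcal S$, $\eta$ and an upper bound for $|\Lambda|$.

For the explicit bounds, suppose $\mathcal S\subseteq\{0,\zeta\}$ with $\zeta=e^{2\pi i/3}$, and put $D=\prod_aa^{n_a}$. All elements of $\mathcal A$ lie in the ring $\mathbb Z[\zeta]$ and have modulus at least 1. Thus $\sigma g'D/g$ is an integer combination of $1$ and $\zeta$ with coefficients at most $2|D|^2$ in absolute value.

It is therefore enough to apply Dirichlet's principle to the real parts of $v/D$ and $\zeta v/D$, with $Y$ multiplied by $4|D|^2$. Both $\log|D|$ and $\log|G|$ are at most $\log n\sum_an_a$. So, when $|\Lambda|\le\eta^{-2}$,

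$$\log(1/\rho)\le C\,(\eta^{-1}+|\Lambda|)\,\log n\sum_{a\in\mathcal A}n_a .\tag{12}$$

The last sum is $O(n\log n)$ for plane waves and $O(n^2)$ when hexagonal grids are allowed.

### Proof of Theorem 1(a)

Take $\Lambda=\emptyset$. Fix boxes and labels for which the sum in (9) is at most $C\eta M$, and choose $t$ as above. Let the frozen modules form one group, and let each remaining cluster be a group. Put

$$\mathbf d(p)=\mathbf x(p+t)-\mathbf x(p),\qquad I(p)=\mathbf d(p)^\top\mathbf W^\circ\mathbf d(p).$$

Let $\mathbf u(p)$ be the part of $\mathbf d(p)$ contributed by the kept harmonics of non-frozen modules. Constant harmonics cancel in $\mathbf d$, so (9) and (10) give $\langle\|\mathbf d-\mathbf u\|^2\rangle\le C\eta M$. By Cauchy–Schwarz,

$$\big\langle|I-\mathbf u^*\mathbf W^\circ\mathbf u|\big\rangle\le C\sqrt\eta\,M .\tag{13}$$

Every term of $\mathbf u^*\mathbf W^\circ\mathbf u$ pairs kept harmonics from different clusters, so its average vanishes by (5). Hence $\langle I\rangle\le C\sqrt\eta M$.

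Call $p$ *good* if $p,p+t\in\mathcal P$ and at most $\eta M$ frozen modules differ between these two positions. By (10) and Markov's inequality, good positions have probability at least $1-C\eta$. Since $|I|\le4M$, some good $p$ has $I(p)\le C\sqrt\eta M$.

Apply Lemma 4 at this $p$, starting from the endpoint of higher energy. With $\eta=c\varepsilon^2$, the result is an $\varepsilon$-shortcut. Substituting this $\eta$ into (12) gives (3). ∎

### Proof of Theorem 1(b)

We now choose $\Lambda$ so that $|I|$ is small on average. For each ordered pair of harmonics $(m,a),(m',a')$ of fast modules, with $a,a'\in\mathcal A$, place the mass

$$\|\mathbf W_{mm'}\|\,\|\mathbf c_{m,a}\|\,\|\mathbf c_{m',a'}\|$$

at the point $a'k_{m'}-ak_m$. Here $\mathbf W_{mm'}$ is the block of weights between the two modules. The row-sum assumption gives $\sum_{m'}\|\mathbf W_{mm'}\|\le L^2$. By (6), the total mass is at most $\kappa M$, where $\kappa=C\log^4n\ge1$.

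Cut the plane into square *tiles* of side $B$. Call a tile *popular* if its mass exceeds $\eta M$, and let $\Lambda$ be the set of centres of popular tiles. Then $|\Lambda|\le\kappa/\eta$.

Draw the boxes and labels with this $\Lambda$. By (8), a pair placed in a popular tile has $y(ak_m)\ne y(a'k_{m'})$ with probability at most $8\eta$. By Markov's inequality we can fix an outcome in which these separated pairs have total mass at most $C\eta\kappa M$, and the sum in (9) is at most $C\eta M$.

Choose $t$ as before, and define $\mathbf d$, $\mathbf u$ and $I$ for any displacement $jt$ with $|j|\le1/\eta$. Estimate (13) still holds.

The function $\mathbf u^*\mathbf W^\circ\mathbf u$ is a sum of exponentials indexed by pairs with different labels. Each coefficient has modulus at most four times the mass of its pair. Every tile, popular or not, contains mass at most $C\eta\kappa M$ from these pairs. By (5), two such exponentials are orthogonal unless their tiles are equal or touch. Therefore

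$$\big\langle|\mathbf u^*\mathbf W^\circ\mathbf u|^2\big\rangle\le C\eta\kappa^2M^2,\qquad\text{and so}\qquad\int_{\mathcal P}|I|\,dp\le C\kappa\sqrt\eta\,M .$$

Put $J=\lceil4/\varepsilon\rceil$ and $\eta=c\varepsilon^7$. For each $0<|j|\le J$, remove the positions that are not good for the displacement $jt$, or that have $I>\varepsilon M$. This removes a total area of at most $C\kappa\sqrt\eta/\varepsilon^2\le\varepsilon/2$.

Also remove the set $Z$ of positions $p\in\mathcal P$ such that $E(\mathbf x(p))<E(\mathbf x(p+jt))$ for all $0<|j|\le J$. The sets $Z,Z+t,\dots,Z+Jt$ are disjoint and lie in a rectangle of area at most 2. Thus $Z$ has area at most $\varepsilon/2$.

Every remaining $p$ has some $0<|j|\le J$ with $E(\mathbf x(p+jt))\le E(\mathbf x(p))$. Lemma 4 gives an $\varepsilon$-shortcut from $p$ to $p+jt$. The polynomial bound follows from (12). ∎

### Links and consensus phases

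In the two constructions all offsets are zero, $\delta=1/L$, and the constants $C$ are independent of $L$ and $M$. The phases of a module in a state $\mathbf z$ are the centres of the bins of its active neuron.

A *link* is an integer linear form in the phases of two modules which vanishes on the true phases at every position. A state *violates* a link with coefficients $c_i$ if the form is further than $\frac\delta2\sum_i|c_i|$ from an integer. No state $\mathbf x(p)$ violates a link.

For each link, add $-\gamma/2$ to the weight between every pair of neurons that violates it. Then $E(\mathbf z)$ is $\gamma$ times the number of violated links, and every $\mathbf x(p)$ is a global minimum with energy 0.

**Lemma 5.** *Place phases $\phi_v$ on the $K$ vertices of a regular graph whose normalised second-largest eigenvalue is at most $\frac12$. Suppose $|\phi_u-\phi_v|_{\mathbb T}\le2\delta$ on all but a fraction $\delta^2$ of the edges. For small $\delta$ and large $K$, the consensus phase $\Phi=\frac1{2\pi}\arg\sum_ve(\phi_v)$ is well defined, and the mean of $|\phi_v-\Phi|_{\mathbb T}$ is at most $C\delta$. Changing one phase changes $\Phi$ by at most $C/K$.*

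*Proof.* Let $\bar f$ be the mean of $f(v)=e(\phi_v)$. By the spectral gap, the variance $1-|\bar f|^2$ is at most the mean of $|f(u)-f(v)|^2$ over edges, which is at most $C\delta^2$. Hence $|\bar f|\ge\frac12$, and the mean of $|f(v)-e(\Phi)|^2$ is $2(1-|\bar f|)\le C\delta^2$. Changing one phase moves $\bar f$ by at most $2/K$. ∎

### Proof of Proposition 2

We use a nested code, as in Mathis et al. (2012). For each $k\in\{\frac14,\frac i4\}$, take $\ell$ levels of $K$ plane-wave modules, with wave vector $2^jk$ at level $j=0,\dots,\ell-1$. Link all pairs within a level by $\phi-\phi'$, and all pairs in consecutive levels by $2\phi-\phi'$.

Set $\gamma=\gamma_0/K$, with $\gamma_0=\gamma_0(L)$ small enough that the row sums are at most 1. Take $\ell=\lfloor\gamma_0\delta^2/(8\varepsilon)\rfloor$ and $K$ large. Since $M=2\ell K$, every state on an $\varepsilon$-path violates at most $\delta^2K^2/4$ links.

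Lemma 5 gives a consensus $\Phi_j$ for each level. Averaging over the links between levels gives $|\Phi_{j+1}-2\Phi_j|_{\mathbb T}\le C\delta$.

Lift the $\Phi_j$ to real numbers along the path, starting within $\delta$ of $2^jk\cdot p$. They move by at most $C/K$ per step, so the real number $\Phi_{j+1}-2\Phi_j$ stays within $C\delta$ of zero. At the end, $\Phi_j=2^jk\cdot q+n_j+O(\delta)$ with integers $n_j$, which must satisfy $n_{j+1}=2n_j$. The top level therefore gives

$$2^{\ell-1}\,|k\cdot(q-p)+n_0|\le C(1+T/K).$$

Because $|k\cdot(q-p)|\le\frac14$, this remains true with $n_0$ replaced by zero. Combining the two values of $k$ gives $R_\varepsilon\ge2^\ell/(C\ell)$. ∎

### The distorted grid network

The frequencies come from the following lemma, proved in the Supplementary Material.

**Lemma 6.** *There are integers $d,b\ge2$ and constants $\delta_1,C>0$ such that, for every large $\ell$ and $Q=b^\ell-1$, the following exist:*

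- *a $d$-regular multigraph with $\Theta(\ell\log\ell)$ vertices, edge set $\mathcal E$, and normalised second-largest eigenvalue at most $\frac12$;*
- *integers $0\le\omega_w<Q$, for $w\in\mathcal E$;*
- *a family of checks, each an integer linear form in the edge variables, assigned to a vertex.*

*They have these properties.*

*(i) Checks have bounded length and coefficients. Each vertex is assigned boundedly many checks, and each edge occurs in boundedly many.*

*(ii) Every check vanishes on $\omega$ modulo $Q$, and $\omega$ has order $Q$ in $\mathbb Z_Q^{\mathcal E}$.*

*(iii) For $\psi\in(\mathbb R/\mathbb Z)^{\mathcal E}$, let $V(\psi)$ be the sum of $|h(\psi)|_{\mathbb T}$ over all checks $h$. If the mean of $|\psi_w|_{\mathbb T}$ is at most $\delta_1$, then $\sum_w|\psi_w|_{\mathbb T}\le CV(\psi)$.*

Choose nonzero vectors $e_1$ and $e_2=\tau_0e_1$ of length at most $\frac14$, and write $p_i=e_i\cdot p$. A *regular module of frequency $f$* has phases $(fp_1,fp_2)$, and hence shape $\tau_0$.

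Let $F=\Gamma Q$, where $\Gamma$ is a large integer constant. Place a regular module of frequency $F+\omega_w$ on each edge $w$. Place two on each vertex, of frequencies $F$ and $F+Q$.

We describe the links for the first coordinate. Everything is then repeated with the two coordinates, and the two phases, exchanged. Let $\phi_w$, $a_v$ and $a'_v$ be the first phases of the three kinds of module. Impose the links

$$a_u-a_v\ \text{ and }\ a'_u-a'_v\ \text{ on each edge }uv,\qquad(\Gamma+1)a_v-\Gamma a'_v\ \text{ at each vertex}.\tag{14}$$

A check with coefficients $c_w$, assigned to $v$, satisfies $\sum_wc_w\omega_w=c_0Q$ for a bounded integer $c_0$. The true phases therefore satisfy

$$\sum_wc_w\phi_w-c_0a'_v+\Big(c_0-\sum_wc_w\Big)a_v=0 .\tag{15}$$

This relation involves more than two modules, so we enforce it through a chain of distorted grids.

Write the frequency identity underlying (15) as $\sum_{i=1}^hc_if_i=0$, and note that $\sum_ic_i=0$. Put $C_i=c_1+\dots+c_i$, and define

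$$s_1=0,\qquad s_{i+1}=s_i+C_i(f_i-f_{i+1}).$$

Summation by parts gives $s_h=0$. Add $h$ *adder modules*, with phases

$$\alpha_i=f_ip_1,\qquad\beta_i=Fp_2+s_ip_1 .$$

Adder $i$ has shape $(F\tau_0+s_i)/f_i$. All the $f_i$ lie in $[F,F+Q]$, so $|s_i|/Q$ is bounded independently of $\Gamma$, and this shape is $\tau_0+O(1/\Gamma)$. The same holds for the adders of the second coordinate, whose shapes are $f_i\tau_0/(F+s_i\tau_0)$. Fix $\Gamma$ so that all shapes are non-real and within $r$ of $\tau_0$.

The adders have three kinds of link:

- $\alpha_i$ is linked by equality to the first phase of the $i$th module in (15);
- $\beta_1$ and $\beta_h$ are each linked by equality to the second phase of the frequency-$F$ module at $v$;
- consecutive adders are linked by $\beta_{i+1}-\beta_i-C_i(\alpha_i-\alpha_{i+1})$.

If none of these is violated, summing along the chain shows that (15) holds to within $C\delta$ modulo 1.

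There are $M=\Theta(|\mathcal E|)=\Theta(\ell\log\ell)$ modules, each in boundedly many links. Take $\gamma=\gamma(L)$ small enough that the row sums are at most 1. Then take a constant $\varepsilon>0$ with $\varepsilon M\le\gamma\delta^2|\mathcal E|$.

### Proof of Theorem 3

Consider an $\varepsilon$-path from $p$ to $q$. Each of its states violates at most $\delta^2|\mathcal E|$ links. We track the represented position along the path.

By (14) and Lemma 5, the differences $a'_v-a_v$ have a consensus $\Phi$, which moves by at most $C/M$ per step. Choose a real $s$ with $Qs\equiv\Phi\pmod1$, starting within $\delta/Q$ of $p_1$ and moving by at most $C/(QM)$ per step.

The vertex links in (14) say that $a_v$ is close to $\Gamma(a'_v-a_v)$. So both $|a_v-Fs|_{\mathbb T}$ and $|a'_v-(F+Q)s|_{\mathbb T}$ have mean at most $C\delta$.

Define the residuals $\psi_w=\phi_w-(F+\omega_w)s$. The relations (15) hold with total error at most $C\delta|\mathcal E|$. Subtracting $s$ times the corresponding frequency identities, and using Lemma 6(i), gives $V(\psi)\le C\delta|\mathcal E|$. By Lemma 6(iii), the mean of $|\psi_w|_{\mathbb T}$ is either at most $C\delta$ or greater than $\delta_1$.

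Choose $L$ large enough that this bound $C\delta$, and those below, are at most $\delta_1/2$. The mean residual starts below $C\delta$ and changes by at most $C/M$ per step. For large $M$ it cannot cross the gap, so it stays below $C\delta$ throughout.

At the final state $\mathbf x(q)$, we have $Q(q_1-s)=j+O(\delta)$ for some integer $j$. Since $Q$ divides $F$,

$$\psi_w\equiv j\omega_w/Q+O(\delta)\pmod1 .$$

The vector $j\omega/Q$ thus has mean size at most $\delta_1$, and $V(j\omega/Q)=0$ by Lemma 6(ii). By (iii) it vanishes modulo 1, and so $Q$ divides $j$. Hence $|q_1-s|_{\mathbb T}\le C/Q$, and

$$|q_1-p_1|_{\mathbb T}\le C(1+T/M)/Q .$$

Because $|q_1-p_1|<\frac12$, the left side equals $|q_1-p_1|$. The same bound holds for the second coordinate, and $e_1,e_2$ are linearly independent. Therefore $R_\varepsilon\ge Q/C\ge\exp(cM/\log M)$. ∎

### Stochastic dynamics

In the network of Theorem 3, update a uniformly chosen module by softmax, so that the dynamics are reversible with respect to $e^{-\beta E}$. Starting from $\mathbf x(p)$, which has energy 0, reversibility bounds the probability of any state $\mathbf z$ at any time by $e^{-\beta E(\mathbf z)}$.

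There are $L^{2M}$ states. For $\beta\ge(2+2\log L)/\varepsilon$, the energy therefore exceeds $\varepsilon M$ at a given step with probability at most $e^{-2M}$. For large $M$ we have $M\sqrt Q\le e^M$, so with probability at least $1-e^{-M}$ this never happens in $\sqrt Q$ sweeps. During that time the tracked value $s$ stays within $C/\sqrt Q$ of $p_1$.

Moreover, $s$ modulo 1 can be read from the current state. Two solutions of $Qs\equiv\Phi$ with mean residual at most $\delta_1/2$ differ by some $j/Q$, and Lemma 6 again forces $Q$ to divide $j$. The same holds for the second coordinate.

## Supplementary Material

Sections S1–S4 prove Lemma 6.

### S1. Local checks

There is an absolute constant $0<\delta_0<1$ such that, for every $d\ge3$, some integer matrix $H_0$ of size $\lfloor d/3\rfloor\times d$ has the following property. On any nonempty set of at most $\delta_0d$ columns, some row has a single nonzero entry, equal to 1.

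To construct it, let each column throw 8 balls independently into the rows, and record the counts. If $s$ columns violate the property, then their $8s$ balls occupy at most $4s$ rows. A union bound over sets of $s$ columns bounds the probability of this by

$$\binom ds\binom{8s}{4s}\Big(\frac{8s}{\lfloor d/3\rfloor}\Big)^{4s}\le\big(C(s/d)^3\big)^s .$$

For small $\delta_0$, the sum over $1\le s\le\delta_0d$ is less than 1.

Now let $\psi\in(\mathbb R/\mathbb Z)^d$, and measure entries by $|\cdot|_{\mathbb T}$. Suppose that all entries of $H_0\psi$, and all but at most $\delta_0d$ entries of $\psi$, have size at most $\theta'$. The property lets us solve for the exceptional entries one at a time. It follows that every entry of $\psi$ has size at most $A\theta'$, where $A=(8d+1)^d$.

### S2. An expander with cyclic symmetry

Put $\lambda=\delta_0/8$. For a sufficiently large constant $d_0$ and every large even $n_0$, there is a $d_0$-regular graph on $n_0$ vertices whose transition matrix $P$ has all nontrivial eigenvalues at most $\lambda/4$ in absolute value (Friedman 2008).

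Take $n_0=\Theta(\log\ell)$, with a large enough constant. Hoeffding's inequality and a union bound give $s_1,\dots,s_{n_0}\in\mathbb Z_\ell$ such that

$$\Big|\frac1{n_0}\sum_ie(rs_i/\ell)\Big|\le\frac\lambda4\quad\text{for all nonzero }r\in\mathbb Z_\ell,$$

as in Alon & Roichman (1994).

Form a bipartite multigraph with both sides equal to $\{1,\dots,n_0\}\times\mathbb Z_\ell$. For every walk $i,i',i''$ in the small graph and every $j$, join $(i,j)$ on the left to $(i'',j+s_{i'})$ on the right. This is a zig-zag product (Reingold et al. 2002) of degree $d=d_0^2$.

On the $r$th Fourier mode of $\mathbb Z_\ell$, its transition operator is $PD_rP$, where $D_r=\operatorname{diag}(e(rs_i/\ell))$. For $r=0$ this is $P^2$. For $r\ne0$, write $P=\Pi+P'$ with $\Pi$ the projection onto constants. Then

$$PD_rP=\Pi D_r\Pi+\Pi D_rP'+P'D_rP,$$

and each term has norm at most $\lambda/4$. The normalised second singular value of the graph is therefore at most $\lambda$.

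The shift $\sigma:j\mapsto j+1$ acts freely on vertices and edges. It has $2n_0$ vertex orbits and $dn_0$ edge orbits.

### S3. Frequencies

Order the edges at each vertex in a way preserved by $\sigma$, and put $b=3A$. There are two kinds of check:

- at each vertex, the rows of $H_0$ applied to its incident edges;
- for each edge $w$, the form $b\psi_w-\psi_{\sigma w}$, assigned to the left end of $w$.

Property (i) is immediate.

Choose a representative $w_i$ of each edge orbit, and give $\sigma^jw_i$ the value $b^jv_i$ for $0\le j<\ell$. The rows of $H_0$ at one vertex of each orbit impose $2n_0\lfloor d/3\rfloor<dn_0$ homogeneous integer equations on the $dn_0$ unknowns $v_i$. These have an integer solution with greatest common divisor 1.

Reduce the resulting values modulo $Q$ to obtain $\omega$, which then has order $Q$. Since $b^\ell\equiv1$, we have $\omega_{\sigma w}\equiv b\,\omega_w$ for every edge. The checks at the remaining vertices are congruent to multiples of those at the representatives. This proves (ii).

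### S4. Small residuals are detected

Put $\theta=1/(4b)$ and $\theta'=\theta/A$. Call an edge *large* if $|\psi_w|_{\mathbb T}>\theta$, and *visible* if $|\psi_w|_{\mathbb T}>\theta'$. Call a check *broken* if its value has size greater than $\theta'$. Writing $V=V(\psi)$, at most $V/\theta'$ checks are broken. Let $X$ be the number of large edges.

If $w$ is visible but not large, then $|b\psi_w|_{\mathbb T}=b|\psi_w|_{\mathbb T}>3\theta$. So either $\sigma w$ is large, or the check $b\psi_w-\psi_{\sigma w}$ is broken. There are thus at most $2X+CV$ visible edges.

Let $U$ and $U'$ be the sets of left and right ends of large edges. By S1, each of these vertices has a broken check or more than $\delta_0d$ visible edges. Hence

$$|U|+|U'|\le\frac{4X}{\delta_0d}+CV .$$

Set $\delta_1=\lambda\theta/(2d)$. If the mean of $|\psi_w|_{\mathbb T}$ is at most $\delta_1$, then $|U|\le X\le\lambda n_0\ell/2$. The expander mixing lemma (Hoory et al. 2006) bounds the number of edges between $U$ and $U'$, giving

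$$X\le\frac{d|U||U'|}{n_0\ell}+\lambda d\sqrt{|U||U'|}\le\lambda d\,(|U|+|U'|)\le\frac X2+CV .$$

So $X\le CV$.

Finally, every edge that is not large satisfies $b|\psi_w|_{\mathbb T}\le|\psi_{\sigma w}|_{\mathbb T}+|b\psi_w-\psi_{\sigma w}|_{\mathbb T}$, and every large edge satisfies $b|\psi_w|_{\mathbb T}\le b/2$. Summing over all edges gives

$$(b-1)\sum_w|\psi_w|_{\mathbb T}\le V+\frac{bX}2\le CV,$$

which proves (iii). ∎
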